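# A Minimax Error Analysis for Structured Prediction with Stable Approximate Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

A linear structured predictor with exact inference can be learned at a rate that does not depend on the number of outputs. We ask which approximate inference algorithms share this property, under the 0-1 loss and in the worst case over features. We answer the question for stable decoders, which return an output whose score is continuous in the score vector and which break ties in a fixed order. A family of such decoders has the property if and only if its members prune outputs by local tests of bounded size and then optimize exactly over the survivors. Every other stable family defeats all learners with three features. With d ≥ 3 features and tests of least size κ, the effective dimension lies between d log log κ and d log κ, up to a term logarithmic in the sample size. Both ends are attained. For sequential labelling with n positions and n tags, the effective dimension is Θ(d log n) for iterated conditional modes and Θ(d log² n) for second-best Viterbi decoding.

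## 1 Introduction

A linear structured predictor scores each output y ∈ 𝒴 of an input x using features Φ(x,y) ∈ ℝᵈ. Exact inference returns

$$h(x,w)=\arg\max_{y\in\mathcal Y} w^\top\Phi(x,y).$$

Replacing the maximization by an approximate decoder changes the hypothesis space ℋ. Write e(h) for the risk of h. The risk of a learner 𝒜 trained on a sample S then has two parts, both of which depend on the decoder:

$$e(\mathcal A(S))=\underbrace{\inf_{h\in\mathcal H}e(h)}_{\text{approximation}}+\underbrace{e(\mathcal A(S))-\inf_{h\in\mathcal H}e(h)}_{\text{estimation}}.$$

Wu et al. [2017] studied this dependence. They gave PAC-Bayes margin bounds in terms of a decoder's approximation rate ρ and stability τ. They also used the decoder that returns the second-best output to show that approximation errors can be incomparable. They concluded that approximate inference can learn as well as exact inference.

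We determine how far this conclusion extends for stable decoders. Our results concern the 0-1 loss and worst-case features with d ≥ 3. The estimation lower bounds hold for every learner, including those that predict outside ℋ.

- For the estimation error, we characterize the families of stable decoders that can be learned independently of |𝒴|. They are those that perform bounded local pruning followed by exact search (Theorem 5 and Corollary 6). Both of our bounds have the optimal dependence on the size of the pruning tests (Theorem 7). The lower bound persists when ρ and τ are arbitrarily close to 1 at the best parameter.

- For the approximation error, the same obstruction makes a decoder expressive. Exact inference can need Ω(|𝒴|) features to match second-best inference with three features, even if its features are designed anew (Theorem 11).

We then analyze the four basic sequence decoders in the experiments of Wu et al., on chains with n positions and n tags. Viterbi and greedy decoding have rates independent of n. Iterated conditional modes has effective dimension Θ(d log n), and second-best decoding has effective dimension Θ(d log² n). Matching a three-feature second-best chain model by exact inference can require $n^{\Omega(\log n)}$ features.

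## 2 Related Work

For exact inference, Daniely and Shalev-Shwartz [2014] gave a compression scheme whose size is independent of |𝒴|. They also showed that a badly chosen empirical risk minimizer can lose a factor log |𝒴|. This is the closest earlier work. In their setting a better learner removes the loss, whereas in ours no learner does. Fatemi et al. [2026] sharpened the noiseless rate for exact inference. Multiclass learnability in general is governed by the DS dimension [Brukhim et al., 2022, Pabbaraju, 2026], but these results do not say which decoders keep that dimension small.

For approximate inference, Kulesza and Pereira [2007] showed that particular learners can fail despite approximation guarantees. Wu et al. [2017] introduced the stability condition that we start from. Their bounds compare the risk with a margin loss, while we compare it with the best risk in ℋ. Balcan et al. [2021] proved uniform convergence bounds for parameterized algorithms, including dynamic programs. Lower bounds on uniform convergence do not apply to all multiclass learners, as the case of exact inference shows. We know of no earlier characterization of the kind given here, or of matching minimax bounds for the two harder sequence decoders.

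Our proofs borrow several tools. The max-min form of continuous selections is classical [Bartels et al., 1995, Ovchinnikov, 2002]. Our notion of a switch adapts block sensitivity [Nisan, 1991], and one extremal example uses the monotone address function [Wegener, 1985]. The upper bound combines compression for exact inference with vertical decomposition [Ezra et al., 2017]. The second-best chain lower bound builds on parametric shortest paths [Carstensen, 1983, Mulmuley and Shah, 2001, Gajjar and Radhakrishnan, 2019].

## 3 Learning Error Analyses

Let 𝒴 = [N] = {1,…,N}, let the input space be countable, and let e(h) = Pr[h(x) ≠ y]. Logarithms have base 2, and all implied constants are absolute.

A *decoder* is a map g: ℝᴺ → 𝒴. With a feature map Φ it defines predictors $h(x,w)=g\big((w^\top\Phi(x,y))_{y\in\mathcal Y}\big)$ and the space $\mathcal H_{g,\Phi}=\{h(\cdot,w): w\in\mathbb R^d\}$. The minimax estimation error from m examples is

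$$\mathcal E_m(\mathcal H)=\inf_{\mathcal A}\sup_{\mathcal D}\Big(\mathbf E_{S\sim\mathcal D^m}\,e(\mathcal A(S))-\inf_{h\in\mathcal H}e(h)\Big).$$

Let $\mathcal E_{m,d}(g)$ be the supremum of $\mathcal E_m(\mathcal H_{g,\Phi})$ over d-dimensional feature maps. We write

$$\varepsilon_m(V)=\min\{1,\sqrt{V/m}\},$$

and call V the *effective dimension* when the error has this order. A set of inputs is *shattered* if, for two fixed outputs a ≠ b, ℋ realizes every assignment of a and b to them.

**Lemma 1** (VC bounds; see Anthony and Bartlett [1999]). *Let V ≥ 1. If ℋ shatters V inputs, then $\mathcal E_m(\mathcal H)=\Omega(\varepsilon_m(V))$. If the sets {(x,y) : h(x) ≠ y}, h ∈ ℋ, have VC dimension at most V, then $\mathcal E_m(\mathcal H)=O(\varepsilon_m(V))$.*

Wu et al. call inference τ-stable at w if the relative change in the returned score is at most τ‖w−w′‖/‖w‖ for all w′. We use a qualitative version of this condition.

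**Definition 2.** A decoder g is *stable* if $v(s)=s_{g(s)}$ is continuous in s and ties favor larger indices. The latter means that g(s) = g(s + ϵ(1,…,N)) for all sufficiently small ϵ > 0.

Exact inference and k-th best inference are stable. Below, T+a and T−a denote adding and removing an element.

**Lemma 3.** *For each stable decoder there is a monotone function $f:2^{\mathcal Y}\to\{0,1\}$, with f(∅) = 0 and f(𝒴) = 1, such that for tie-free s,*

$$g(s)=a\iff f(T)=0\text{ and }f(T+a)=1,\quad\text{where }T=\{c:s_c>s_a\}.\tag{1}$$

*Conversely, each such f defines a stable decoder, and $v(s)=\max_{f(T)=1}\min_{c\in T}s_c$.*

### 3.1 Estimation Error

**Definition 4.** A stable decoder is *κ-local* if each output a has a set $U_a\subseteq\mathcal Y-a$ of size at most κ, and a test depending only on the comparisons of $s_a$ with $s_c$ for $c\in U_a$, such that one of the following holds:

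- for every tie-free s, g(s) is the highest-scoring output that passes its test;
- for every tie-free s, g(s) is the lowest-scoring output that passes its test.

The *locality* κ(g) is the least such κ.

Exact inference has locality 0, and (1) gives κ(g) ≤ N−1 in general. As an intermediate example, split 𝒴 into triples, keep the median of each, and return the best survivor. This decoder is stable and 2-local.

Our main result shows that locality decides whether the error can be bounded independently of N. All proofs are in the supplementary.

**Theorem 5.** *There are constants c, C > 0 such that, for every nonconstant stable decoder g of locality κ, every d ≥ 3 and every m ≥ 1,*

$$c\,\varepsilon_m\big(d\log\log(\kappa+4)\big)\ \le\ \mathcal E_{m,d}(g)\ \le\ C\,\varepsilon_m\big(d\log((\kappa+2)m)\big).$$

**Corollary 6.** *Let 𝒢 be a family of stable decoders on finite output spaces. If their localities are bounded, then $\sup_{g\in\mathcal G}\mathcal E_{m,d}(g)\to0$ as m → ∞, for every d. Otherwise $\sup_{g\in\mathcal G}\mathcal E_{m,3}(g)\ge c$ for every m.*

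Neither dependence on κ in Theorem 5 can be improved.

**Theorem 7.** *Let d ≥ 3 and m ≥ 1.*

*(a) For 2 ≤ k ≤ N−1, the k-th best decoder has $\mathcal E_{m,d}=\Theta(\varepsilon_m(d\log N))$.*

*(b) There are stable decoders of arbitrarily large locality κ with $\mathcal E_{m,d}=\Theta(\varepsilon_m(d\log\log\kappa))$.*

The lower bounds come from the following obstruction.

**Definition 8.** An *r-switch* consists of outputs a ≠ b, pairwise disjoint sets $B_1,\dots,B_r\subseteq\mathcal Y$, and tie-free vectors $s,s^1,\dots,s^r$. We require g(s) = b and, for every j, that $g(s^j)=a$ and that $s^j$ agrees with s outside $B_j$.

All r changes must lead to the same output, which therefore does not reveal which change occurred. Exact inference is sensitive to every score, yet it has no 3-switch, because each $B_j$ must contain a or b. The central step of our analysis is that large switches are the only obstruction to locality.

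**Theorem 9.** *Let r ≥ 1 and K = (r+1)(2r+1)(2r+2). A stable decoder with no (r+1)-switch has locality at most $K\cdot K!\,r^K$.*

Any switch can be realized with three features.

**Lemma 10.** *Suppose a stable decoder has an (R+2)-switch with outputs a and b, where R ≥ 1. Then there are a three-dimensional feature map, parameters $w_1,\dots,w_R$, and inputs $x_J$ for all J ⊆ [R], such that*

$$h(x_J,w_i)=a\ \text{ if } i\in J,\qquad h(x_J,w_i)=b\ \text{ if } i\notin J.\tag{2}$$

The proof uses $w_i=(1,i/R,i^2/R^2)$. Add a large constant B to the first feature of every output. The rankings do not change, and all scores at $w_i$ become B+o(B) as B → ∞. Hence ρ → 1 at each $w_i$. By the max-min formula, the returned score is (B+o(B))-Lipschitz in $\|\cdot\|_\infty$. Since $\|w_i\|_\infty=1$, we can also take τ → 1.

Thus the values of ρ and τ at the best parameter, together with d and m, cannot give a bound on the estimation error that tends to zero with m.

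### 3.2 Approximation Error

Following Daniely et al. [2012], we say that ℋ *essentially contains* ℋ′ if its approximation error is at most that of ℋ′ on every distribution. Wu et al. showed that exact inference need not essentially contain second-best inference over the same features. We allow the exact model to choose new features and ask how many it needs.

**Theorem 11.** *Suppose a stable decoder g has an r-switch with r ≥ 3. There is a three-dimensional Φ such that any linear model with exact inference that essentially contains $\mathcal H_{g,\Phi}$ has at least r−2 features.*

The second-best decoder has an (N−2)-switch: raising any one of the lowest N−2 outputs to the top makes the former best output second. So N−4 features can be necessary.

## 4 Sequential Labelling

Section 3 allows arbitrary features of complete outputs. We now restrict to first-order chains with n positions and tags {0,…,n−1}:

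$$\Phi(x,y)=\sum_{p=1}^n\phi(x,p,y^{p-1},y^p),$$

where $y^0$ is a fixed start symbol. We consider four decoders.

- *Viterbi* returns the best sequence.
- *Greedy* proceeds from left to right, choosing the tag with the best local score given its predecessor.
- *Iterated conditional modes* (ICM) starts from the all-zero sequence and sweeps from left to right. It replaces a tag by the best tag given its neighbors whenever this strictly improves the score. It stops after a sweep with no change.
- *k-th best* returns the sequence of rank k.

Ties favor larger tags or lexicographically larger sequences. Greedy and ICM are not stable, so they need separate arguments.

**Theorem 12.** *Let n be sufficiently large, d ≥ 3 and m ≥ 1. The supremum of the minimax estimation error over d-dimensional chain features is as follows.*

| Decoder | Estimation error |
|---|---|
| Viterbi, greedy | $\Omega(\varepsilon_m(d))$ and $O(\varepsilon_m(d\log 2m))$ |
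| ICM | $\Theta(\varepsilon_m(d\log n))$ |
| k-th best, 2 ≤ k ≤ n/2 | $\Theta(\varepsilon_m(d\log^2 n))$ |

The first row follows from the known compression method and is included for comparison.

**Theorem 13.** *For sufficiently large n and 2 ≤ k ≤ n/2, there is a three-feature chain model with k-th best decoding such that any linear model with exact inference that essentially contains it has $n^{\Omega(\log n)}$ features. This holds even if those features do not decompose along the chain.*

The k-th best lower bounds use the following result, which we state for maximum-weight paths by negating the weights.

**Theorem 14** (Carstensen [1983]; in this form, Theorem 1 of Gajjar and Radhakrishnan [2019] and its proof). *For all large ν there is a directed acyclic graph on at most ν vertices, with edge weights affine in a real parameter λ, that has the following property. There are $R=\nu^{\Omega(\log\nu)}$ values $\lambda_1,\dots,\lambda_R$ at which the maximum-weight source-to-sink path is unique, and these R paths are distinct.*

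## 5 Conclusion

We showed that a family of stable decoders can be learned independently of the number of outputs exactly when it consists of bounded local pruning followed by exact search. On chains, we obtained tight minimax rates for ICM and k-th best decoding. These results are worst-case over features, and we do not claim that our learners are efficient. It remains open whether the log m in Theorem 5 can be removed, and how the characterization extends to discontinuous decoders.

---

# Supplementary

## 1 Proofs

### 1.1 Proof of Lemma 3

*Proof.* The score vectors with a given strict ranking form a connected set. The finitely many relatively closed sets $\{s:v(s)=s_y\}$ partition it, so g is constant on it.

Consider two rankings that differ by swapping adjacent outputs b and c. Take a common boundary point whose only tie is $s_b=s_c$. Continuity at this point shows that the two returned outputs are equal or both lie in {b,c}.

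Set f(T) = 1 if the returned output lies in T under a ranking that places T on top. Any two such rankings are connected by adjacent swaps inside T or inside its complement. These swaps preserve whether the output lies in T, so f is well defined. Two nested sets are prefixes of a common ranking, so f is monotone. Equation (1) and the values of f(∅) and f(𝒴) follow from the definition.

Conversely, (1) selects the last element of the shortest prefix on which f = 1. Its score is the stated max-min expression, which is continuous. The tie rule extends this equality to all s. ∎

### 1.2 Proof of Theorem 9

*Proof.* Let f be as in Lemma 3. Call T a *1-set* or a *0-set* according to f(T). A *minterm* is a minimal 1-set. For a 1-set U and a 0-set T, put

$$E(U)=\{i\in U:f(U-i)=0\},\qquad G(T)=\{c\notin T:f(T+c)=1\}.$$

The decoder given by s ↦ g(−s) on tie-free vectors corresponds to $f^*(T)=1-f(\mathcal Y\setminus T)$. It has the same switch sizes and the same locality as g. Let q = (2r+1)(2r+2). We use two claims, which are proved afterwards.

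**Claim 1.** *If U is a 1-set and c ∉ U, then |E(U) ∖ E(U+c)| ≤ r. If T is a 0-set and i ∈ T, then |G(T) ∖ G(T−i)| ≤ r.*

**Claim 2.** *At least one of $f$ and $f^*$ has a 1-set of size at most q.*

By symmetry, assume that f has a 1-set $M_0$ of size at most q.

We first bound the size of every minterm M. We have E(M) = M. Add the elements of $M_0\setminus M$ one at a time. Claim 1 gives $|E(M\cup M_0)|\ge|M|-rq$. On the other hand, $E(M\cup M_0)\subseteq M_0$, because $M_0$ is a 1-set. Hence |M| ≤ (r+1)q = K.

Next we bound the number of minterms containing a fixed output a. The sunflower lemma [Erdős and Rado, 1960] states that among more than $K!\,r^K$ distinct sets of size at most K, some r+1 have all their pairwise intersections equal. Suppose that minterms $M_1,\dots,M_{r+1}$ containing a have common pairwise intersection Q.

Then a ∈ Q. Also f(Q) = 0, since Q is a proper subset of a minterm. Rank Q−a first, then a, then everything else. The returned output lies outside Q. Raising $M_j\setminus Q$ to the top makes $M_j-a$ the set above a, so a is returned. The sets $M_j\setminus Q$ are disjoint, so this is an (r+1)-switch, a contradiction.

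Let $U_a$ be the union of the minterms containing a, with a removed. We have shown that $|U_a|\le K\cdot K!\,r^K$. Let a pass its test if it is the lowest-scoring element of some minterm. This test only compares a with $U_a$.

By (1), the returned output passes. Any passing output ends a prefix on which f = 1, so it cannot rank above the returned output. Thus g returns the highest passing output, as required.

*Proof of Claim 1.* Rank U first, then c, then everything else. The returned output lies in U. For i ∈ E(U) ∖ E(U+c), we have f(U−i) = 0 and f(U−i+c) = 1. Lowering i to the bottom therefore makes c the output. These singletons form a switch, so there are at most r of them.

For the second statement, rank T−i first, then i, then everything else. The returned output lies outside T. For c ∈ G(T) ∖ G(T−i), we have f(T−i+c) = 0 and f(T+c) = 1. Raising c to the top makes i the output. These singletons again form a switch.

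*Proof of Claim 2.* We first show that

$$f(T)=0,\ f(T+a)=1\quad\Longrightarrow\quad\min\{|E(T+a)|,\,|G(T)|\}\le 2r+1.\tag{3}$$

Let I = E(T+a)−a and J = G(T)−a, and consider the pairs (i,c) ∈ I×J.

- If f(T−i+c) = 0, then c ∈ G(T) ∖ G(T−i). By Claim 1, each i lies in at most r such pairs.
- If f(T−i+c) = 1, then monotonicity gives i ∈ E(T+a) ∖ E(T+a+c). By Claim 1, each c lies in at most r such pairs.

So |I||J| ≤ r(|I|+|J|). This forces min{|I|,|J|} ≤ 2r and proves (3).

Now take any minterm M. If |M| ≤ 2r+1, we are done. Otherwise choose L ⊆ M with |L| = 2r+2. Let U be a maximal 1-set subject to L ⊆ E(U); one exists because M satisfies this condition. For each i ∈ L, applying (3) to T = U−i and a = i gives |G(U−i)| ≤ 2r+1.

By maximality, for every c ∉ U there is i ∈ L with f(U+c−i) = 1, that is, with c ∈ G(U−i). Also i ∈ G(U−i) for every i ∈ L. Hence

$$|(\mathcal Y\setminus U)\cup L|\le\sum_{i\in L}|G(U-i)|\le q.$$

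For any i ∈ L, the complement of the 0-set U−i is therefore a 1-set of $f^*$ of size at most q. ∎

### 1.3 Proof of Lemma 10

*Proof.* The construction uses the standard fact that points on a parabola can be cut off one at a time by linear functions.

At most two blocks of the switch contain a or b. Keep R of the other blocks and call them $B_1,\dots,B_R$. The values $s_a$ and $s_b$ divide the rest of the real line into three open intervals, which we call zones.

Fix these two scores. By (1), whether a is returned depends only on the zones of the other scores, and the same holds for b. Ties among the other scores do not matter, because the zones are open.

For each $c\in B_j$ we choose a polynomial $\pi_c$ of degree at most two. We require that $\pi_c(j)$ lie in the zone of $s^j_c$, and that $\pi_c(i)$ lie in the zone of $s_c$ for all i ∈ [R]−j.

- If the two zones coincide, take $\pi_c=s_c$.
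- If they differ and $s_c$ is in the lowest or highest zone, take $s^j_c-\Lambda(i-j)^2$ or $s^j_c+\Lambda(i-j)^2$, respectively, with Λ large.
- If they differ and $s_c$ is in the middle zone, let θ be the common endpoint of the two zones. Take $\theta\pm\eta(1-2(i-j)^2)$, with the sign of $s^j_c-\theta$ and with η > 0 small.

Let $w_i=(1,i/R,i^2/R^2)$. Every polynomial in i of degree at most two is a linear function of $w_i$. We can therefore choose the features of $x_J$ so that, at $w_i$, output c scores $\pi_c(i)$ if $c\in\bigcup_{j\in J}B_j$, and scores $s_c$ otherwise.

The zones are then those of $s^i$ if i ∈ J, and those of s if i ∉ J. This proves (2). ∎

Two observations turn (2) into a large shattered set.

First, (2) implies that ℓ = ⌊log R⌋ inputs are shattered. For each binary digit, take J to be the set of $i\le2^\ell$ for which that digit of i−1 is one.

Second, in dimension d we can place ⌊d/3⌋ copies of the inputs on disjoint triples of coordinates. Their parameters can be chosen independently, so the size of the shattered set is multiplied by ⌊d/3⌋. This operation preserves chain features.

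### 1.4 Proof of Theorem 5

*Proof. Lower bound.* Let r be the largest size of a switch. Since g is nonconstant, 1 ≤ r ≤ N.

If r ≥ 4, Lemma 10 shatters ⌊log(r−2)⌋ inputs in dimension three. If r ≤ 3, take s and s′ with g(s) ≠ g(s′). The single input with features $(s_y,s'_y,0)$ is shattered. In both cases, taking copies and applying Lemma 1 gives

$$\mathcal E_{m,d}(g)=\Omega\big(\varepsilon_m(d\log(r+1))\big).\tag{4}$$

Theorem 9 gives log log(κ+4) = O(log(r+1)), which proves the lower bound.

*Upper bound.* We treat the case in which g returns the highest passing output. The other case is symmetric. We use the following form of vertical decomposition, and prove it at the end.

**Claim 3.** *There is a fixed rule that maps each list of 2D weak affine inequalities on $\mathbb R^D$, with blanks and repetitions allowed, to a set Δ with the following property. For every finite system of such inequalities and every solution z, some list drawn from the system gives a set Δ that contains z and consists only of solutions.*

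Choose $w^*$ with the fewest errors on S, and let S′ consist of the examples that it predicts correctly. Put D = d+1 and $\tilde\Phi(x,y)=(\Phi(x,y),y)$. For small ϵ > 0, the parameter $(w^*,\epsilon)$ has no ties on S and makes the same predictions there as $w^*$. Rescale it to a vector z whose score gaps on S are all at least 1.

For each $(x_i,y_i)\in S'$ and $c\in U_{y_i}$, take the inequality

$$\pm\,w^\top\big(\tilde\Phi(x_i,y_i)-\tilde\Phi(x_i,c)\big)\ge1$$

with the sign for which z satisfies it. Apply Claim 3 to this system and z, obtaining Δ.

For any input x, let $\mathcal Y_\Delta(x)$ be the set of outputs that pass their tests, with all tested comparisons strict, at every w ∈ Δ. The system fixes all comparisons in the test of $y_i$, so $y_i\in\mathcal Y_\Delta(x_i)$ on S′. Every other member of $\mathcal Y_\Delta(x_i)$ passes at z, and hence scores below $y_i$ at z. Thus z satisfies

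$$w^\top\big(\tilde\Phi(x_i,y_i)-\tilde\Phi(x_i,y)\big)\ge1\qquad\text{for }(x_i,y_i)\in S',\ y\in\mathcal Y_\Delta(x_i)-y_i.\tag{5}$$

Let ŵ be the solution of (5) with least Euclidean norm. By the optimality conditions and Carathéodory's theorem for cones, ŵ is a nonnegative combination of at most D normals of tight constraints. It is therefore also the least-norm solution when (5) is restricted to the corresponding examples, of which there are at most D.

The learner returns

$$\hat h(x)=\arg\max_{y\in\mathcal Y_\Delta(x)}\hat w^\top\tilde\Phi(x,y),$$

with fixed conventions for ties and empty sets. This predictor is correct on S′. Its empirical error is therefore at most that of $w^*$, whose expectation is at most $\inf_{h\in\mathcal H}e(h)$.

The predictor has a short description. Each of the 2D inequalities defining Δ is blank, or is specified by a sample index, a position in $U_{y_i}$ and a sign. At most D further indices specify ŵ. Hence there are at most

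$$(2\kappa m+1)^{2D}(m+1)^D$$

descriptions. Assign a default predictor to invalid ones.

Suppose m ≥ 6D. For a fixed description, the predictor depends on at most 3D examples, and Hoeffding's inequality applies to the others. Omitting those 3D examples raises the empirical error by at most 3D/m. A union bound over descriptions, followed by integration of the tail, bounds the expected excess of the risk of ĥ over its empirical error by

$$O\Big(\sqrt{D\log((\kappa+2)m)/m}\Big).$$

For m < 6D the asserted bound is trivial.

*Proof of Claim 3.* We use induction on D, the case D = 0 being trivial. Write w = (w′,t). Each inequality is an upper bound t ≤ u(w′), a lower bound t ≥ l(w′), or does not involve t.

Choose an upper bound $u_0$ that is smallest at z′ and a lower bound $l_0$ that is largest at z′. These are the first two entries of the list, with a blank if a type is absent. Replace each upper bound by $u_0(w')\le u(w')$ and each lower bound by $l(w')\le l_0(w')$, and keep the remaining inequalities.

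The new system is satisfied by z′. By induction, 2D−2 of its inequalities determine a suitable Δ′. Each of them can be computed from one original inequality and the first two entries, so we list those originals. Finally set

$$\Delta=\{(w',t):w'\in\Delta',\ l_0(w')\le t\le u_0(w')\},$$

omitting absent bounds. This set contains z, and its points satisfy the original system. ∎

Corollary 6 follows by taking suprema over 𝒢. Constant decoders have no estimation error, and features of dimension below three can be padded with zeros.

### 1.5 Proof of Theorem 7

We use a standard round-by-round counting argument, as in Bartlett et al. [1998].

**Claim 4.** *Suppose h(x,w) is determined by x and t rounds of sign evaluations. Each round evaluates at most q linear functions of w, chosen using x and the earlier signs. Then $\mathcal E_m(\mathcal H)=O(\varepsilon_m(dt\log(2qt)))$.*

*Proof.* Any P ≥ d linear functions on ℝᵈ have at most $(8eP/d)^d$ sign patterns, zeros included [Goldberg and Jerrum, 1995]. On V ≥ d examples, each round therefore multiplies the number of possible histories by at most $(8eVq/d)^d$.

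If the error sets shatter these examples, then $2^V\le(8eVq/d)^{dt}$. With u = V/(dt), this reads $2^u\le8eqtu$, so u = O(log(2qt)). Now apply Lemma 1. ∎

*Proof of (a).* One round of N² comparisons gives the upper bound.

For the lower bound, fix a ranking. Raising any one of the lowest N−k outputs to the top returns the output that had rank k−1. Lowering any one of the highest k−1 outputs to the bottom returns the output that had rank k+1. Thus there is a switch of size at least (N−1)/2, and (4) applies. ∎

*Proof of (b).* Let Z have size 2z, where z ≥ 2. The outputs are a, b, the elements of Z, and one output $u_J$ for each z-element subset J of Z. Set f(T) = 1 if a ∈ T and at least one of the following holds:

- b ∈ T;
- |T∩Z| > z;
- |T∩Z| = z and $u_{T\cap Z}\in T$.

This function is monotone, so it defines a stable decoder. One round of comparisons finds the top half J of Z. A second round sorts $Z\cup\{a,b,u_J\}$, which determines the output. Claim 4 bounds the error by $O(\varepsilon_m(d\log z))$.

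For any J, rank J first, then a, then b, then everything else. The output is b. Raising $u_J$ to the top changes it to a.

Consider any local representation of the decoder, and suppose $u_J\notin U_a\cup U_b$. Then both a and b pass their tests in both rankings, and their relative order is the same. This contradicts the change of output. Hence $2\kappa\ge\binom{2z}{z}$, and the error is $O(\varepsilon_m(d\log\log\kappa))$. Theorem 5 gives the matching lower bound. ∎

### 1.6 Proof of Theorem 11

*Proof.* Apply Lemma 10 with R = r−2. Suppose an exact model with features Ψ essentially contains the resulting space. Consider the uniform distribution on the inputs $x_J$, labelled by $h(\cdot,w_i)$. Its support is finite, so some parameter $u_i$ of the exact model agrees with $h(\cdot,w_i)$ on all these inputs.

Suppose ties favor b over a. Then

$$u_i^\top\big(\Psi(x_J,a)-\Psi(x_J,b)\big)>0\iff i\in J.$$

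If ties favor a, exchange a and b and complement J. In either case, every subset of $u_1,\dots,u_R$ is the set on which some linear functional is positive.

These vectors must be linearly independent. Otherwise $\sum_i\alpha_iu_i=0$ with some $\alpha_i>0$, and applying the functional for $\{i:\alpha_i>0\}$ makes the left side positive. Hence Ψ has dimension at least R. ∎

### 1.7 Proof of Theorem 12

*Proof. Viterbi and greedy.* For each coordinate of w, take an input on which tags 1 and 0 in the first position score that coordinate and its negative. All other local scores are zero. These d inputs are shattered.

The Viterbi upper bound is Theorem 5 with κ = 0. For greedy, append the current tag to φ to remove ties, as in Section 1.4. On a correctly predicted example, each correct tag beats all other tags given its correct predecessor. After rescaling, these are linear constraints with margin 1.

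Impose these constraints on all examples predicted correctly by an empirical risk minimizer. The least-norm solution is determined by at most d+1 examples, and greedy decoding with it reproduces all the constrained labels. The union bound of Section 1.4 now applies.

*ICM.* Every comparison is specified by a position, two neighboring tags and two candidate tags. One round of at most n⁵ comparisons therefore determines the whole run. Claim 4 gives the upper bound.

For the lower bound, let R = n−2 and $w_i=(1,i/R,i^2/R^2)$. On input $x_J$, give the first two tags the following joint score at $w_i$:

$$\psi(0,0)=0,\quad \psi(j,0)=1-2(i-j)^2\ \ (j\in J),\quad \psi(j,1)=2\ \ (j\in[R]),\quad \psi(n-1,1)=3.$$

All other pairs score −1. In later positions, tag 0 scores 0 and every other tag scores −1.

If i ∉ J, ICM never moves. If i ∈ J, the first two tags follow

$$(0,0)\to(i,0)\to(i,1)\to(n-1,1)$$

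and then stop. The final output does not depend on i, so (2) holds. The observations in Section 1.3 give Ω(d log n) shattered inputs.

*k-th best, upper bound.* Split the positions recursively into halves. For each interval, each preceding tag and each last tag, store the k best taggings of the interval, ordered by score and then lexicographically.

Each half of a stored tagging is among the k best for its own boundary tags. Otherwise, replacing that half would give k better taggings. Each list can thus be computed from at most nk² concatenations of stored taggings.

One level of the recursion needs at most n·n²·(nk²)² ≤ n⁹ comparisons. They are linear in w once the earlier lists are known. A final round merges the lists over the last tag. Claim 4 with t ≤ ⌈log n⌉+1 gives the bound.

*k-th best, lower bound.* Take the graph of Theorem 14 with ν = ⌊n/4⌋. Let $P_i$ be the optimal path at $\lambda_i$, and let $\mu_i$ be its weight. Choose η > 0 such that, for every i, all other paths have weight at most $\mu_i-2\eta$ at $\lambda_i$. Set

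$$w_i=(1,\lambda_i,\mu_i).$$

Pad each source-to-sink path P to n vertices by repeating the sink at zero weight. Let χ(P) be the indicator vector of its (position, vertex) pairs.

An input x consists of a bit $\theta_0$ and a binary vector θ of the same length as χ(P). Define

$$\sigma_x(P)=\theta_0+\theta^\top\chi(P)\pmod 2.$$

We use one tag for each (vertex, bit) pair and k special tags. This requires at most 2ν+k ≤ n tags. Two kinds of sequences are *legal*:

- for each padded path P, the sequence listing its vertices together with the running parity, which starts from $\theta_0$ and ends at $\sigma_x(P)$;
- the k constant sequences of special tags.

Legality is a conjunction of conditions on the first tag, on consecutive tags and on the last tag. Using the constant coordinate of $w_i$, penalize each violation so heavily that every illegal sequence scores below −η at every $w_i$.

Give the sequence of a path P the score

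$$\operatorname{weight}_{\lambda_i}(P)-\mu_i+\eta\,(2\sigma_x(P)-1).$$

This is a chain score that is linear in $w_i$. The edge weights are placed on transitions, the term $-\mu_i$ on the first tag, and the parity term on the last tag.

Give k−2 of the constant sequences score 2η. Call the other two a and b, and give them scores 0 and −η/2.

At $w_i$, every path other than $P_i$ scores at most −η. If $\sigma_x(P_i)=1$, then $P_i$ scores η, and exactly k−1 sequences precede a. If $\sigma_x(P_i)=0$, then $P_i$ scores −η, and exactly k−1 sequences precede b. Therefore

$$h(x,w_i)=\begin{cases}a&\text{if }\sigma_x(P_i)=1,\\ b&\text{if }\sigma_x(P_i)=0.\end{cases}\tag{6}$$

We finish with a standard hashing argument. Draw ℓ inputs independently and uniformly. The vectors $\chi(P_i)$ are distinct, so the R resulting patterns in $\{a,b\}^\ell$ are uniform and pairwise independent. By Chebyshev's inequality, a given pattern is absent with probability at most $2^\ell/R$.

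If $4^\ell<R$, a union bound shows that some choice of inputs realizes every pattern. Hence Ω(log R) = Ω(log² n) inputs are shattered in dimension three. Taking ⌊d/3⌋ copies and applying Lemma 1 completes the proof. ∎

### 1.8 Proof of Theorem 13

*Proof.* Use the model in (6), and let X be its number of inputs. Define the R×X matrix $M_{ix}=2\sigma_x(P_i)-1$. Its rows are orthogonal by pairwise independence, so its spectral norm is $\|M\|=\sqrt X$.

Forster [2002] proved that every real matrix with the same strict signs as an R×X sign matrix M has rank at least $\sqrt{RX}/\|M\|$. Here this bound equals $\sqrt R$.

Suppose an exact model with d′ features Ψ essentially contains our model. As in Section 1.6, there are parameters $u_i$ that reproduce (6). The matrix with entries $u_i^\top(\Psi(x,a)-\Psi(x,b))$ has rank at most d′.

Its nonzero entries have the signs of M. Because ties are broken in a fixed order, all its zero entries correspond to the same sign of M. Adding a sufficiently small constant of that sign to every entry gives the strict signs of M, and raises the rank by at most one. Thus $d'\ge\sqrt R-1=n^{\Omega(\log n)}$. ∎
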